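# Hard Moments: The Complexity of Z-scores for Gapped Sequence Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

The significance of an alignment is commonly measured by comparing its score with the optimal scores obtained when one sequence is shuffled. Ricci, De Bie and Cristianini (2008) remarked that no exact method was known for the resulting Z-score when gaps are allowed. We prove that the mean, the Z-score and the $p$-value are #P-hard to compute for every fixed scoring scheme in three classes. These are local alignment with a positive gap extension penalty, global alignment with linear gap penalties, and global alignment with affine penalties under a condition on three letters. Scores are assumed symmetric, with matches positive and better than mismatches. We also prove that the expected longest common subsequence (LCS) and the expected edit distance between a given binary string and a uniformly random string of given length are #P-hard. Finally, for LCS the Z-score is NP-hard to approximate within any polynomial factor, although the $p$-value has a randomized approximation scheme.

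**Keywords:** sequence alignment, Z-score, permutation test, counting complexity, longest common subsequence

## 1. Introduction

Many structured prediction methods return the output that maximizes a score, and find it by dynamic programming (DP). The user then needs to know whether that score means anything, since even two unrelated sequences have an optimal alignment.

The classical test (Doolittle, 1981) shuffles one sequence and aligns again. It reports how many standard deviations separate the observed score from the mean over shuffles. In practice both moments are estimated by simulation. This paper asks whether they can be computed exactly.

### 1.1 Two Distributions of Scores

A score can be randomized in two ways. One can fix the input and draw the output at random. Ricci et al. (2008) showed that the first two moments of this distribution can be computed by DP for alignments, label sequences and parse trees, and they built learning algorithms on this fact.

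Alternatively, one can draw the input at random and optimize the output. This is the distribution that significance tests need. In their Section 4.3.3, Ricci et al. noted that no exact method was available for its Z-score, apart from work of Booth et al. (2004) that excludes gaps. We show that no polynomial-time method exists, unless every #P function is computable in polynomial time.

### 1.2 The Contributions of this Paper

A reduction to this problem has little to work with. The scoring scheme is fixed, and only one sequence can be designed. The other ranges over exponentially many strings, nearly all of which encode nothing, and each of them contributes to the mean.

**The first result** (Theorem 3) is that the mean, the Z-score and the $p$-value under shuffling are #P-hard. For symmetric scores that favor matches, it covers local alignment with a positive extension penalty and global alignment with linear penalties, already on two letters. It covers global alignment with affine penalties when some letter has two mismatches that each cost less than two gap extensions. The main tool is a way to recover an extreme tail of the score distribution from its means at many lengths.

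**The second result** (Theorem 7) removes even the freedom to choose the composition of the random string. The expected LCS and edit distance between a given binary string and a uniformly random one of given length are #P-hard. Consequently it is #P-complete to count the strings obtainable from a binary string by prescribed numbers of deletions and insertions.

**The third result** (Theorem 10) concerns approximation. The Z-score is usually regarded as a cheap substitute for the $p$-value. For LCS and multiplicative error, the order is reversed: the $p$-value can be approximated in randomized polynomial time, while approximating the Z-score is NP-hard.

### 1.3 Outline of this Paper

Section 2 defines the problems. Section 3 treats shuffled sequences, Section 4 treats independent letters, and Section 5 treats approximation. The longer proofs are in the appendices.

## 2. The Significance of an Alignment

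We write $|x|$ for the length of a string and $|x|_a$ for its number of letters $a$. For the string called $x$ we abbreviate $n=|x|$, $n_0=|x|_0$ and $n_1=|x|_1$. A *factor* is a contiguous substring.

### 2.1 Scoring Schemes

An *alignment* of $x$ and $y$ is a set of pairs of positions, increasing in both coordinates. A *gap* is a maximal run of unpaired letters in one of the strings.

**Definition 1 (Scoring scheme)** *A scoring scheme consists of a finite alphabet with at least two letters, integers $\Delta,\delta\ge0$, and a symmetric integer matrix $s$ with $s(a,a)>0$ and $s(a,a)>s(a,b)$ for $b\ne a$. A pair of letters $(a,b)$ scores $s(a,b)$, and a gap of length $r$ costs $\Delta+\delta r$.*

In *global* alignment all gaps are charged. In *local* alignment the gaps before the first pair and after the last are free, and the empty alignment scores $0$. In both cases $S(x,y)$ is the optimal score. Gap penalties are *linear* if $\Delta=0$.

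Two global schemes with $\Delta=\delta=0$ are of special interest. Scoring matches $1$ and mismatches $0$ gives $\mathrm{LCS}(x,y)$, the length of a longest common subsequence. Scoring them $2$ and $1$ gives $|x|+|y|-\mathrm{ed}(x,y)$, where $\mathrm{ed}$ is the edit distance.

### 2.2 Moments, Z-scores and p-values

**Definition 2 (Shuffle statistics)** *Let $Y$ be a uniformly random rearrangement of $y$. Let $M_1(x,y)$ and $M_2(x,y)$ be the mean and variance of $S(x,Y)$. The $p$-value is $P(S(x,Y)\ge S(x,y))$. If $M_2>0$, the Z-score is*
$$Z(x,y)=\frac{S(x,y)-M_1(x,y)}{\sqrt{M_2(x,y)}}.$$

Computing $Z$ exactly means returning its sign and its square, which is rational. Suppose two rearrangements of the same string have scores $S\ne S'$ and Z-scores $Z,Z'$. Then
$$M_1=\frac{S'Z-SZ'}{Z-Z'}.\tag{1}$$
This depends only on the rational ratio $Z:Z'$, so two such Z-scores give the mean.

Hardness is under polynomial-time Turing reductions. We use the fact that computing the number $i(G)$ of independent sets of a graph, or equivalently of its vertex covers, is #P-complete (Valiant, 1979). Throughout, $G$ has vertices $1,\dots,v$ with $v\ge2$.

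## 3. Shuffled Sequences

**Theorem 3 (Hardness under shuffling)** *Fix a scoring scheme, and suppose that one of the following holds:*

*(a) alignment is global and $\Delta=0$;*

*(b) alignment is local and $\delta>0$;*

*(c) alignment is global, and there are distinct letters $0,1,2$ with $s(2,0)>-2\delta$ and $s(2,1)>-2\delta$.*

*Then each of $M_1(x,y)$, $Z(x,y)$ and the $p$-value is #P-hard to compute. In cases (a) and (b) this holds for strings on two letters.*

Case (c) includes BLOSUM62 with any affine penalties, using the letters I, L and V. It also includes the nucleotide scores $+2/-3$ with gap cost $5+2r$.

### 3.1 Global Alignment with Linear Gap Penalties

We begin with the simplest case, whose construction is reused later.

**Proof of Theorem 3(a)** Give the pair $(a,b)$ the weight $\max(0,s(a,b)+2\delta)$. Then $S(x,y)+\delta(|x|+|y|)$ is the largest total weight of an alignment. Name two letters $0,1$ so that the weights $\alpha,\beta,u$ of $(0,0),(1,1),(0,1)$ satisfy $\alpha\ge\beta>u\ge0$.

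Let $K=v+1$. For the $k$-th of the $M$ edges of $G$, say $\{i,j\}$ with $i<j$, define the *block*
$$B_k=1^i\,0\,1^{j-i}\,0\,1^{K-j}.\tag{2}$$
Set
$$x=1^v\,00\,1^v\,00\,B_1\,00\cdots B_M\,00\,1^v .$$
Consider strings $y=0^{b_0}10^{b_1}\cdots10^{b_K}$ of length $m\ge(K+1)(n+1)$. Some $b_j$ is at least $n$. Call $b_1,\dots,b_v$ the *inner* lengths.

No alignment weighs more than $\alpha n_0+un_1+(\beta-u)K$. The *deficit* of $y$ is the amount by which its best alignment falls short of this bound. An alignment falls short by at least $\beta-u$ unless it pairs every $1$ of $y$ with a $1$ and every $0$ of $x$ with a $0$. There are three cases.

*Some inner $b_j$ is at least $n$.* Pair the first $j$ ones of $y$ with the first $j$ letters of $x$, and the others with the last $K-j$ letters. Pair the rest of $x$ with zeros from $0^{b_j}$. The deficit is $0$.

*All inner lengths are below $n$, and $b_0,b_K\ge n$.* The outer zeros can be paired with any prefix and suffix of $x$. If some inner $b_j\ge2$, place the ones of $y$ on either side of the first $00$ in $x$. If $b_i=b_j=1$ for an edge $\{i,j\}$, place them in its block. Both placements have deficit $0$.

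Otherwise $(b_1,\dots,b_v)$ is the indicator of an independent set. An alignment matching all ones of $y$ and all zeros of $x$ cannot have a $00$ of $x$ between two matched ones. It must therefore use a single block, which independence forbids. Placing $v$ of the ones in a run $1^v$ shows that the deficit is exactly $\beta-u$.

*All inner lengths are below $n$, and so is one of $b_0,b_K$.* The other is at least $n$, and increasing it does not change the deficit. These strings contribute equally at lengths $m$ and $m+1$.

In the second case each inner vector has one more position at length $m+1$ than at length $m$. So the number of strings with positive deficit grows by $i(G)$, and the total deficit grows by $(\beta-u)i(G)$. The former number is given by the $p$-value of a string from the first case, and the latter by the mean. A string from the first case and $0^n1^K0^{m-n-K}$ have different scores, so (1) gives the result for $Z$. ■

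### 3.2 Local Alignment and Affine Gap Penalties

In the remaining cases the deficits of general strings are too irregular to sum. We instead describe the strings of highest score, and then recover their number from the means.

#### 3.2.1 A COMMON MODEL

For binary strings, let $H(x,y)$ be the optimal local score with integer pair scores $\sigma_{ab}$ and the following gap costs. A gap of length $r$ in $x$ costs $\Delta+\delta'r$, with $\delta'\ge0$. A gap in $y$ costs $\Delta$ plus a positive integer for each letter, which may depend on the letter. Put
$$\gamma=\Delta+\delta',\qquad \kappa=\max(\sigma_{10},-\gamma),\qquad \eta=\sigma_{11}-\kappa .$$
We require
$$\sigma_{00}>0,\qquad \eta>0,\qquad \eta>\sigma_{01}-\sigma_{00}.\tag{3}$$
Case (b) is of this form, with $\sigma=s$ and $H=S$.

In case (c), name the letters so that $s(2,0)\ge s(2,1)$. Take $\sigma_{ab}=s(a,b)-s(2,b)$ and $\delta'=0$, and charge $w_b=s(2,b)+2\delta$ for an unpaired letter $b$ of $y$. Then (3) holds, because
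$$\sigma_{11}-\sigma_{10}>\max(0,\sigma_{01}-\sigma_{00}),\qquad \sigma_{11}>\max(0,\sigma_{01}-\sigma_{00}).$$

For $y\in\{0,1\}^m$ and $\tilde x=2^{m+1}x\,2^{m+1}$, we claim that
$$S(\tilde x,y)=\sum_j w_{y_j}-\delta(|\tilde x|+m)+\max\{H(x,y)-2\Delta,\,-\Delta\}.\tag{4}$$
Subtract the first two terms from the score of an alignment. What remains is the sum of $\sigma$ over pairs inside $x$, minus $w_b$ for each unpaired letter $b$ of $y$, minus $\Delta$ for each gap. If no letter of $x$ is paired, this is at most $-\Delta$. Otherwise the two runs of 2s meet two different gaps, and it is at most $H-2\Delta$. Both values are attained by pairing the unused parts of $y$ with the outer ends of $\tilde x$.

The first two terms of (4) are invariant under shuffling. All strings $y$ used below have $H(x,y)\ge\Delta$. It therefore suffices to treat $H$.

#### 3.2.2 THE STRINGS OF HIGHEST SCORE

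Fix an integer $L$ with $L\sigma_{00}>\gamma$. Call $x$ *sparse* if it contains a $1$ and has at least $L$ zeros before its first $1$, after its last $1$, and between any two. Define
$$t_0=n_0\sigma_{00}+n_1\kappa,\qquad T=n\max_{a,b}\sigma_{ab},\qquad \ell=n+T.$$
For sparse $x$ we have $t_0\ge L\sigma_{00}>\Delta$. An alignment with nonnegative score spans at most $\ell$ letters of $y$. Hence, for $|y|\ge\ell$, the score $H(x,y)$ is the maximum of $H(x,\cdot)$ over the factors of $y$ of length $\ell$.

Let $I\subseteq\{0,1\}$ contain $1$ if $\sigma_{10}=\kappa$, and contain $0$ if $-\gamma=\kappa$.

**Lemma 4 (Highest score)** *If $x$ is sparse and $y$ has $k$ ones, every alignment scores at most $t_0+k\eta$. Equality holds exactly when:*

- *every $0$ of $x$ is paired with a $0$;*
- *every $1$ of $y$ is paired with a $1$, and $y$ has no charged gap;*
- *each remaining $1$ of $x$ is paired with a $0$ (allowed if $1\in I$) or unpaired (allowed if $0\in I$).*

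**Proof** Give each $0$ of $x$ the budget $\sigma_{00}$, each $1$ of $x$ the budget $\kappa$, and each $1$ of $y$ the budget $\eta$. Pairs $(0,0)$ and $(1,1)$ earn exactly their budget. A pair $(1,0)$ earns it if $1\in I$, and less otherwise. By (3), pairs $(0,1)$ and unpaired ones of $y$ earn less, as do charged gaps in $y$.

Now take a gap of $x$ with $i$ zeros and $j$ ones. Its budget is at least $i\sigma_{00}-j\gamma$. If it is charged, it earns at most $-\gamma$, and $i\ge(j-1)L$. It then earns less than its budget, except when it is a single $1$ and $0\in I$, in which case the two are equal. If it is free, it earns $0$, while $i\ge\max(1,jL)$ makes its budget positive. ■

In particular $H(x,0^\ell)=t_0$. Let $N(x,K)$ be the number of strings $w$ with $K$ ones, beginning and ending with $1$, such that $H(x,0^\ell w0^\ell)=t_0+K\eta$.

**Proposition 5** *Computing $N(x,K)$ for sparse $x$ and $2\le K\le n_1$ is #P-hard.*

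**Proposition 6 (From means to the extreme tail)** *For sparse $x$ and $2\le K\le n_1$, the number $N(x,K)$ can be computed in polynomial time from averages of $H(x,y)$ over the strings of length $m$ with $k$ ones. Only pairs with $(k+2)(\ell+1)\le m\le\mathrm{poly}(n)$ are needed.*

The proofs are in appendices A and B. The idea of the second is that each score threshold contributes one exponential in $m$ to a generating function of the means. There are at most $T$ thresholds, so their rates can be separated.

**Proof of Theorem 3(b,c)** The two propositions give the result for the mean. Every string in the averages contains $0^\ell$, so it has $H\ge t_0>\Delta$.

For the Z-score, averages with $k\le1$ can be computed directly. For $k\ge2$, take a string whose ones are separated from each other and from the ends by at least $\ell$ zeros. It scores $t_0+\eta$. Bringing two of its ones to a distance allowed by Lemma 4 gives a string scoring $t_0+2\eta$. Now apply (1).

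For the $p$-value, consider strings of length $m$ with $K$ ones and score $t_0+K\eta$. Each has the form $0^iw0^j$, with $w$ counted by $N(x,K)$ and $|w|\le n$. Increasing $i$ or $j$ beyond $\ell$ does not change the score. So for $m\ge(K+2)(\ell+1)$ their number grows by $N(x,K)$ from $m$ to $m+1$. This number is $\binom mK$ times the $p$-value of any one of them, and Lemma 4 constructs one. ■

### 3.3 Related Work

Most rigorous results on alignment significance are asymptotic. Dembo et al. (1994) proved the extreme value law for local alignment without gaps. With gaps, Siegmund and Yakir (2000) approximate $p$-values when gaps are few or expensive, and Chan (2005) identifies the large deviation rate. Exact distributions are available when the sequences may not shift against each other (Mercier and Daudin, 2001).

Hardness was known for $p$-values of position weight matrices (Touzet and Varré, 2007), where the numerical weights are part of the input. It was also known for counting the strings accepted by a general nondeterministic automaton (see Kannan et al., 1995). We know of no earlier hardness result for the statistics of Definition 2 under a fixed scheme.

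Several of our tools have precedents. Letting one string slide along blocks of another is a device from quadratic lower bounds (Abboud et al., 2015; Bringmann and Künnemann, 2015), where both strings are designed. Interpolation is standard in counting reductions (Valiant, 1979; Vadhan, 2001). Appendix B is a power series version of Prony's method.

## 4. Sequences of Independent Letters

The reductions above choose strings $y$ with very few ones. We now show that hardness does not depend on this choice.

**Theorem 7 (Expected LCS and edit distance)** *Fix a finite alphabet containing $0$ and $1$, with positive rational letter probabilities. Let $Y_m$ consist of $m$ independent letters. Given $x\in\{0,1\}^*$ and $m$ in unary, computing $E\,\mathrm{LCS}(x,Y_m)$ is #P-hard, and so is computing $E\,\mathrm{ed}(x,Y_m)$.*

The proof is in appendix C. We make $x$ so accommodating that almost every string attains a trivial bound on the score. The dominant obstruction is then a single long factor without $00$, which must fit into a block. Differencing in $m$ cancels the effect of the ends. It leaves the probability that the zeros of this factor mark an independent set.

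**Corollary 8 (Sizes of edit neighborhoods)** *The following are #P-complete under Turing reductions, for binary $x$ and integers given in unary:*

*(i) counting the binary strings obtainable from $x$ by $a$ deletions followed by $b$ insertions;*

*(ii) counting the binary strings of length $m$ within edit distance $r$ of $x$.*

**Proof** Both problems are in #P. The strings in (i) are those of length $n-a+b$ whose LCS with $x$ is at least $n-a$. In each case, summing the counts over thresholds gives a mean in Theorem 7 for uniform binary letters. ■

The neighborhoods in (i) are studied in coding theory, with exact formulas for one deletion and one insertion (Sala and Dolecek, 2013; Bar-Lev et al., 2023). Bukh and Cox (2022) analyze the expected LCS against a random string when $x$ is periodic. Our results limit how far exact formulas of these kinds can be extended.

## 5. Approximation

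The $p$-value can be approximated as a direct consequence of a theorem of Arenas et al. (2021). They give a fully polynomial randomized approximation scheme (FPRAS) for the number of strings of a given unary length accepted by a nondeterministic finite automaton.

**Proposition 9** *For every fixed scoring scheme, local or global, the $p$-value has an FPRAS.*

**Proof** An automaton reads a string and guesses an alignment with $x$. Its state records the position in $x$, the letter counts, the score so far and the status of the gaps. For a fixed scheme there are polynomially many states. It accepts when the counts are those of $y$ and the score is at least $S(x,y)$. Divide the number of accepted strings by the number of rearrangements of $y$. ■

The analogous statement fails for the Z-score.

**Theorem 10 (Inapproximability)** *There is an $\varepsilon>0$ such that, for LCS on binary strings, it is NP-hard to approximate either $M_2(x,y)$ or $Z(x,y)$ within a factor $2^{(|x|+|y|)^\varepsilon}$.*

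The proof is in appendix D. Its instances have exponentially small variance. When the variance is at least inverse polynomial, sampling estimates $Z$ to inverse polynomial additive error.

## 6. Conclusions

Moments of an alignment score over random outputs can be computed by DP. We have shown that the mean of the optimal score over shuffled inputs is #P-hard for three broad classes of fixed schemes, and so are the Z-score and the $p$-value. For LCS and edit distance, the mean remains hard against uniformly random strings.

Some cases are not covered. Theorem 3 omits global schemes with $\Delta>0$ that fail condition (c). Theorem 7 treats only LCS and edit distance, and takes the length of the random string as an input. Corollary 8 does not address neighborhoods that contain strings of all lengths.

## Appendix A. Proof of Proposition 5

**The set system.** Call $0,\dots,3v+1$ *sites*. Let $D_1,\dots,D_M$ list the following sets:

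- $\{3i+1\}$ for $0\le i\le v$;
- $\{3i-1,3i\}$ for $1\le i\le v$;
- $\{3i,3j\}$ for each edge $\{i,j\}$ of $G$.

Put $K=2v+1$. A set of $K$ sites meeting every $D_k$ consists of all sites $3i+1$ and one site from each $\{3i-1,3i\}$. Such sets correspond bijectively to the vertex covers of $G$.

**The string.** Let $R=(3v+2)(M+1)$ and $g(i)=i+2Ri^2$. For distinct $i,i'\in[1,R]$, the difference $g(i)-g(i')$ determines $i-i'$ by reduction modulo $2R$. It then determines $i+i'$, and hence $(i,i')$.

The string $x$ has $M$ blocks, each with a $1$ for every site. The $1$ for site $j$ in block $k$ has the *offset*
$$a(j,k)=\begin{cases}g\big(j(M+1)+1\big)&\text{if }j\notin D_k,\\ g\big(j(M+1)+1+k\big)&\text{if }j\in D_k.\end{cases}$$
In the second case it is *displaced*, and no other $1$ has the same offset. Its *coordinate* is $3g(R)g(k)+a(j,k)$.

Fix an integer $\Lambda>\max(L,n_1)$ of polynomial size. Let each $1$ be preceded by a total of $\Lambda$ times its coordinate in zeros, and end $x$ with $0^\Lambda$. Then $x$ is sparse and has polynomial length. Its ones are ordered by block and then by site.

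**The strings counted by $N$.** By Lemma 4, each such string comes from a set $U$ of $K$ ones of $x$. Suppose two consecutive members of $U$ differ by $d$ in coordinate and have $r$ other ones between them. The corresponding run of zeros has length $\Lambda d$ plus any sum of $r$ elements of $I$. Thus $U$ produces
$$\omega(U)=\prod\big(1+(|I|-1)r\big)$$
strings, where the product is over consecutive members. Since $r<\Lambda$, two sets can produce a common string only if their coordinates are translates.

**Translates.** A difference of coordinates has a unique representation $3g(R)d_1+d_2$ with $|d_2|<g(R)$. Suppose a nonzero translation maps $U$ to another set of ones.

If $d_1\ne0$, it determines the source and target blocks, so $U$ lies in one block. If $d_2\neq0$, it determines the source and target offsets, so all members of $U$ have the same offset. As $K\ge2$, exactly one of $d_1,d_2$ is nonzero. Both sets are therefore of one of two types:

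1. undisplaced ones within one block, the two sets having the same sites;
2. undisplaced ones at one site, the two sets having the same blocks.

Conversely, two sets related in either way are translates with the same values of $r$, so they produce the same strings.

Site $0$ is never displaced, so every translation class of type 2 has one representative there. Classes of type 1 correspond to sets $F$ of $K$ sites that miss some $D_k$. Define $\omega(F)$ by the same product, with $r$ the number of intervening sites. A set meeting every $D_k$ skips $v$ isolated sites, so it has $\omega(F)=|I|^v$. Consequently
$$N(x,K)=\sum_{U\text{ of neither type}}\omega(U)+\sum_{U\text{ at site }0}\omega(U)+\sum_{|F|=K}\omega(F)-|I|^v\,i(G).$$

The sum of $\omega$ over the $K$-subsets of any given set is computable by DP on the last member and the number chosen. The first sum is the sum over all $U$, minus one such sum for each block and one for each site. So all three sums are computable in polynomial time, and $N(x,K)$ determines $i(G)$. ■

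## Appendix B. Proof of Proposition 6

The *order* of a Laurent series in $z$ is its lowest exponent. Set $J=2KT+1$ and $m_0=(J+2)(\ell+1)$. For integers $t_0<t\le T$ define
$$A_t(m)=\sum_{y\in\{0,1\}^m:\ H(x,y)<t}z^{|y|_1},\qquad A(m)=\sum_tA_t(m).$$
If $m\ge m_0$, a string with fewer than $J$ ones contains $0^\ell$. It is therefore counted $T-H(x,y)$ times in $A(m)$. So the given averages determine $A(m)$ modulo $z^J$.

**Each threshold gives one exponential.** Index a matrix $Q(z)$ by the strings of length $\ell$ with score below $t$. Its entry is $z^b$ if the second string arises from the first by dropping the first letter and appending $b$, and $0$ otherwise. Then
$$A_t(m)=u^{\mathsf T}Q^{m-\ell}\mathbf 1,\qquad u_w=z^{|w|_1}.$$

At $z=0$ only zeros are appended, so after $\ell$ steps every state has reached $0^\ell$ or has been discarded. Hence $Q(0)^\ell=Q(0)^{\ell+1}$ is a projection of rank one.

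For small $z$, the simple eigenvalue $1$ continues to an analytic eigenvalue $\rho_t(z)$ with an analytic spectral projection $\Pi(z)$. Both have real Taylor coefficients. The matrix $(Q-\rho_t\Pi)^\ell$ vanishes at $0$, so it is divisible by $z$. Thus, for $i\ge0$,
$$A_t(m_0+i)\equiv c_t\rho_t^{\,i}\pmod{z^{J+\lfloor i/\ell\rfloor}},\tag{5}$$
where $c_t$ is a real power series with $c_t(0)=1$.

**The leading terms.** Let $k_t$ be the least number of ones in a string $w$ with $H(x,0^\ell w0^\ell)\ge t$. Let $N_t$ count such strings that have $k_t$ ones and begin and end with $1$. By minimality they have length at most $\ell$. Counting their positions gives, for large $m$,
$$(1+z)^m-A_t(m)=(N_tm+\text{const})\,z^{k_t}+O(z^{k_t+1}).$$
Compute $(1+z)A_t(m)-A_t(m+1)$ from this expansion and from (5). Comparing the results gives
$$1+z-\rho_t=N_tz^{k_t}+O(z^{k_t+1}).$$
If there is no such $w$, then $\rho_t=1+z$ and we put $k_t=\infty$.

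By Lemma 4, the threshold $t^*=t_0+K\eta$ has $k_{t^*}=K$ and $N_{t^*}=N(x,K)$. Any other threshold with $k_t=K$ is smaller, so it has $N_t\ge N_{t^*}$. It remains to find the least element of
$$\mathcal N=\{N_t:k_t=K\}.$$

**Separating the exponentials.** Put $\xi_t=(1+z-\rho_t)/z^K$ and $h_j=\sum_tc_t\xi_t^j$. By (5),
$$z^{Kj}h_j\equiv\sum_{i=0}^j(-1)^i\binom ji(1+z)^{j-i}A(m_0+i)\pmod{z^J}.$$
So for $j\le2T$ we know every coefficient of $h_j$ with nonpositive exponent.

Consider polynomials $R(z,X)=\sum_{i=0}^TR_i(z)X^i$ with $\deg R_i<J$, subject to the condition that
$$\sum_iR_ih_{i+j}\ \text{ has positive order for every }0\le j\le T.\tag{6}$$
This is a known homogeneous linear system of polynomial size, with rational coefficients. We claim that the common nonzero roots of $R(0,X)$, over its real solutions, are exactly the elements of $\mathcal N$.

First let $R$ be a solution. Multiply (6) by $R_j$ and sum over $j$. This shows that $\sum_tc_tR(z,\xi_t)^2$ has positive order. Every nonzero summand has a positive leading coefficient, so the lowest terms cannot cancel. Hence each $R(z,\xi_t)$ has positive order. When $k_t=K$, this says that $R(0,N_t)=0$.

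Conversely, consider
$$R^*(z,X)=\prod_t z^{\max(0,\,K-k_t)}(X-\xi_t).$$
Its coefficients are power series, and it vanishes at every $\xi_t$. Truncating it modulo $z^J$ changes the sums in (6) by terms of order at least $J-2KT=1$. The truncation is therefore a solution. Moreover $R^*(0,X)$ is a nonzero monomial times $\prod_{t:\,k_t=K}(X-N_t)$. This proves the claim.

Compute a rational basis of solutions, and take the greatest common divisor of the polynomials $R(0,X)$. Its least positive root is the integer $N(x,K)$. All steps take polynomial time. ■

## Appendix C. Proof of Theorem 7

For LCS, letters other than $0,1$ can be erased. The expectation at length $m$ is a binomial mixture of the binary expectations at lengths up to $m$, and this triangular system is invertible. So for LCS we assume that the alphabet is binary.

The *counted* letters of a string are its ones in the case of LCS, and all its letters in the case of edit distance. Its *size* is the number of counted letters. Define the *loss* of $y$ as
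$$n_0+|y|_1-\mathrm{LCS}(x,y)\qquad\text{or}\qquad n_0+|y|_1-\big(n-\mathrm{ed}(x,y)\big).$$
Here $n-\mathrm{ed}(x,y)$ is the maximum over alignments of the number of matches minus the number of unpaired letters of $y$.

The loss is thus an integer in $[0,n_0+2|y|]$. It vanishes exactly when $y$ *fits* $x$, meaning that some alignment pairs every $0$ of $x$ with a $0$ and pairs every counted letter of $y$. Deleting one $0$ from a string that fits gives loss at most $1$.

Fitting depends only on which letters are $0$, so from now on $1$ stands for any other letter. Let $p$ be the probability of $0$ and $\bar p=1-p$. Constants may depend on $p$. Since $E|Y_m|_1$ is known, it suffices to treat the expected loss.

### C.1 The Construction

Let $d$ be a large integer and $K=(v+1)d$. A string has a *zero at mark $i$* if there is a $0$ between its $id$-th and $(id+1)$-th ones (for LCS), or if its $id$-th letter is $0$ (for edit distance).

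For the $k$-th edge $\{i,j\}$ of $G$, let $B_k$ be the string of size $K$ with exactly two zeros, at marks $i$ and $j$. Let $C\ge5$ be an integer constant chosen below, and $C'=20C+4$. Set
$$W=1^{K-1}(00\,1^{K-1})^{2C'},\qquad x=W\,00B_100\,W\cdots W\,00B_M00\,W .$$
We use the lengths $m=CK$ and $m=CK+1$.

The *pieces* of a string are the factors left when its maximal runs of two or more zeros are removed. A string is *tame* if all its pieces have size below $K$, and at most one has size above $0.9K$. It is *rich* if some factor of length below $K$ contains $n_0$ disjoint copies of $10^61$.

**Lemma 11** *For $K>80$, a tame and rich string of length at most $CK+2$ fits every factor of $x$ that begins and ends with one of the displayed copies of $W$.*

**Proof** We first show that a tame string of this length can be cut, by removing disjoint occurrences of $00$, into at most $C'$ parts of size below $K$. Cut on both sides of the exceptional piece, if there is one. In what remains, a factor without $00$ has size at most $0.9K+2$. So any part of size at least $K$ has a $00$ after a prefix of size in $[K/20,K)$. Cutting there repeatedly gives at most $C'$ parts.

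Write the given string as $w_10^6w_20^6w_3$, using the first and last copies of $10^61$ in the factor that witnesses richness. Both $w_1$ and $w_3$ are tame. Place the parts of $w_1$ in the first runs $1^{K-1}$ and the parts of $w_3$ in the last runs, pairing the removed zeros with the intervening $00$s.

The remainder of the target begins and ends with $00$. It consists of runs $1^{K-1}$ alternating with at most $n_0/2$ obstacles of the form $00$ or $00B_k00$. Pair its first two and last two zeros with those of $0^6w_20^6$. Pair the zeros of each inner obstacle with consecutive zeros from a separate copy of $0^6$ in $w_2$. Fewer than $K$ letters remain, and the counted ones go into the runs. ■

### C.2 The Dominant Obstruction

A *core* is a string that begins and ends with $1$ and has no $00$. Let $\pi_k$ be the total probability of the strings $00c00$, over cores $c$ of size $k$. These numbers obey a linear recurrence and are computable in polynomial time.

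We have $\pi_k=\Theta(\theta^k)$. For LCS, $\theta=\bar p(1+p)$. For edit distance, $\theta$ is the positive root of $\theta^2=\bar p\theta+p\bar p$. In both cases $\bar p<\theta<1$. The strings of size $k$ without $00$ also have total probability $O(\theta^k)$.

Call $Y_m$ *good* if:

1. at most one piece has size above $0.9K$, and none has size above $1.2K$;
2. a piece of size at least $K$ has a $0$ with size at most $0.9K$ on each side of it within the piece;
3. $Y_m$ is rich.

A union bound over starting positions shows that condition 1 fails with probability $O(m^2\theta^{1.2K})$. If condition 1 holds and condition 2 fails, some factor of size $K$ without $00$ has no zero between its counted letters $0.4K$ and $0.8K$. This has probability $O(m\,\theta^{0.6K}\bar p^{\,0.4K})$.

Take $d$ to be at least a large constant times $n_0$, which does not depend on $d$. By the Chernoff bound, a random string of length $K-1$ then fails to be rich with probability at most $e^{-c_0K}$, where $c_0>0$ depends only on $p$. Choose $C$ so that $e^{-c_0C}\le\theta^2$. Using $C$ disjoint windows, condition 3 fails with probability at most $\theta^{2K}$. Altogether,
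$$P(Y_m\text{ is not good})\le\theta^Ke^{-\Omega(K)}.\tag{7}$$

Let $y$ be good. If it has no piece of size at least $K$, its loss is $0$ by Lemma 11. Otherwise, doubling the zero in condition 2 makes it tame. It stays rich, because that piece is too long to lie between two of the copies witnessing richness. So its loss is at most $1$.

We now determine when such a string fits. Each $00$ of $x$ must be paired with two zeros that have no counted letter between them, and these lie outside all pieces. So the counted letters of a piece are paired within a single run or block. The long piece must then have size exactly $K$ and occupy a block. This is impossible if the piece touches an end of $y$, since the zeros of $x$ on that side could not all be matched.

Otherwise write $y=y'\,00c00\,y''$, where $c$ is the long piece. Then $y$ fits exactly when, for some $k$:

- $c$ has size $K$ and has zeros at both marks of $B_k$;
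- $y'$ fits the part of $x$ before $00B_k$;
- $y''$ fits the part of $x$ after $B_k00$.

### C.3 Cancelling the End Effects

Let $\varphi_c(i,j)$ be the probability that no $k$ satisfies these three conditions, when $y'$ and $y''$ are independent random strings of lengths $i$ and $j$. By (7),
$$E\,\mathrm{loss}(Y_m)=e_0+\sum_cP(00c00)\sum_{i+j=m-|c|-4}\varphi_c(i,j)+O\big(\theta^Ke^{-\Omega(K)}\big).\tag{8}$$
The sum is over cores of size in $[K,1.2K]$, which have length at most $2.4K$. The term $e_0$ accounts for long pieces that touch an end, and is the same for both values of $m$. A string that is not good contributes at most polynomially much to either side.

A random string with length between $K$ and $m$ is tame and rich with probability $1-e^{-\Omega(K)}$. By Lemma 11, its fitting condition then holds for every $k$. So, up to an error $e^{-\Omega(K)}$, the value $\varphi_c(i,j)$ does not depend on $j$ once $j\ge K$, nor on $i$ once $i\ge K$.

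Put $r=CK-|c|-4\ge2K+2$ and compare the inner sums in (8) for the two lengths. For $i<\lfloor r/2\rfloor$, cancel $\varphi_c(i,r+1-i)$ against $\varphi_c(i,r-i)$. For $i>\lfloor r/2\rfloor$, cancel it against $\varphi_c(i-1,r+1-i)$. One term remains, and both of its arguments are at least $K$. Hence
$$E\,\mathrm{loss}(Y_{CK+1})-E\,\mathrm{loss}(Y_{CK})=\pi_K\Phi+\sum_{K<k\le1.2K}\pi_k+O\big(\theta^Ke^{-\Omega(K)}\big).$$
Here $\Phi$ is the conditional probability, for a core of size $K$, that the marks carrying zeros form an independent set of $G$. Two expectations therefore give $\Phi$ within $e^{-\Omega(K)}$.

### C.4 Recovering the Count

For LCS, the marks of a core carry zeros independently, with probability $q=p/(1+p)$.

For edit distance, the core is governed by the primitive transfer matrix $\left(\begin{smallmatrix}0&\bar p\\ p&\bar p\end{smallmatrix}\right)$. The marks are at distance at least $d-1$ from each other and from the ends. By the Perron–Frobenius theorem, their joint law is within $O(ve^{-\Omega(d)})$ in total variation of independent trials with $q=p\bar p/(\theta^2+p\bar p)$.

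In both cases $q\in(0,1)$ is a fixed algebraic number. Let $\Phi_G$ be the probability that a random vertex set of density $q$ is independent. By taking $d$ polynomially large, we can compute $\Phi_G$ to any polynomial number of bits, for any graph.

Let $G^{(h)}$ replace each vertex of $G$ by $h$ nonadjacent copies, and each edge by a complete bipartite graph. If $G$ has $i_k$ independent sets of size $k$, then
$$\Phi_{G^{(h)}}=(1-q)^{hv}\sum_ki_k\tau^k,\qquad\tau=(1-q)^{-h}-1 .$$
Choose $h=O(v)$ so that $\tau>2^{v+2}$. The terms of degree below $k$ sum to less than $\tau^k/4$. So $i_v,i_{v-1},\dots,i_0$ can be recovered in turn by rounding, and their sum is $i(G)$. ■

## Appendix D. Proof of Theorem 10

In Section 3.1, strings whose ones lie near an end can far outnumber the independent sets. We remove them by limiting the surplus of zeros in $y$.

Let $K=v+1$, take the blocks (2), and put
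$$W=1^v00\,1^v00\,B_100\cdots B_M00,\qquad \zeta=|W|_0,\qquad x=1\,W^{3K+1}\,1^K .$$
The *coordinate* of a $1$ is the number of zeros before it. The string $x$ has a run of at least $v$ ones at every multiple of $\zeta$ up to $n_0$. The runs at $0$ and $n_0$ have $K$ ones.

Let $y$ have $n_0+\Gamma$ zeros, where $\Gamma=3K\zeta$, and $K$ ones with coordinates $c_1\le\dots\le c_K$. Put $b_j=c_{j+1}-c_j$. Call $y$ *perfect* if $\mathrm{LCS}(x,y)=n_0+K$. This means that its ones can be assigned in order to ones of $x$, with coordinates $d_j$ such that
$$0\le c_1-d_1\le\dots\le c_K-d_K\le\Gamma .$$

We claim that $y$ is imperfect exactly when $(b_1,\dots,b_v)$ is the indicator of an independent set, $c_K>\Gamma$ and $c_1<n_0$.

Suppose these conditions hold. As in Section 3.1, the ones would have to lie in a single factor of $x$ without $00$. The three conditions exclude the blocks, the first run and the last run, respectively. So $y$ is imperfect. Placing $v$ ones at coordinate $\zeta\lfloor c_1/\zeta\rfloor$ shows that its LCS is $n_0+K-1$.

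Conversely, if $c_K\le\Gamma$ use the first run, and if $c_1\ge n_0$ use the last. Assume that neither holds and that $b$ is not the indicator of an independent set.

*All $b_j<\zeta$.* Then $c_1>\Gamma-K\zeta\ge\zeta$. Take the copy of $W$ that starts at coordinate $\zeta(\lfloor c_1/\zeta\rfloor-1)$. Place the ones across its first $00$ if some $b_j\ge2$, and in the block of a marked edge otherwise. The differences $c_j-d_j$ are nonnegative, nondecreasing and at most $(K+2)\zeta\le\Gamma$.

*Some $b_j\ge\zeta$.* Split the ones into groups at all such $j$. Each group has at most $v$ ones. Place the groups from left to right. If a group starts at $c_j$ and the previous difference is $o$ (initially $0$), put it in the run at coordinate
$$\min\big(n_0,\ \zeta\lfloor(c_j-o)/\zeta\rfloor\big).$$
This run is later than the previous one, unless both are the last run, which has room for all the ones. The differences are nondecreasing. Outside the last run they grow by less than $\zeta$ at each $1$, and inside it they are at most $\Gamma$ automatically.

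This proves the claim. Each independent set thus gives between $1$ and $n_0$ imperfect strings, since $c_1=\Gamma+1$ is always admissible. Let $m=|y|$, and let $f$ be the fraction of rearrangements that are imperfect. Then
$$i(G)\le f\binom mK\le n_0\,i(G).$$
Since $m\ge24K$ and $\binom mK\ge(m/K)^K$, we have $f\le1/2$.

The score takes two consecutive values, so $M_2=f(1-f)$. A perfect string has $Z=\sqrt{f/(1-f)}$, and an imperfect one has $Z=-\sqrt{(1-f)/f}$. An approximation of any of these within a factor $\lambda$ gives $i(G)$ within a factor $2n_0\lambda^2$.

We finish with a standard amplification (see Roth, 1996). Apply the construction to the graph $G^{(h)}$ of appendix C.4, with $h=v^2$. If $G$ has independence number $\nu$, then
$$2^{h\nu}\le i(G^{(h)})\le2^{h\nu+v}.$$
The strings have length polynomial in $v$, so for small enough $\varepsilon$ the factor in the theorem is at most $2^v$. We obtain $\log_2i(G^{(h)})$ within $O(v)$. For large $v$ this determines $\nu$, which is NP-hard to compute. ■

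## References

A. Abboud, A. Backurs, and V. Vassilevska Williams. Tight hardness results for LCS and other sequence similarity measures. In *Symposium on Foundations of Computer Science (FOCS)*, 2015.

M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros. #NFA admits an FPRAS: efficient enumeration, counting, and uniform generation for logspace classes. *Journal of the ACM*, 68(6), 2021.

D. Bar-Lev, T. Etzion, and E. Yaakobi. On the size of balls and anticodes of small diameter under the fixed-length Levenshtein metric. *IEEE Transactions on Information Theory*, 69(4), 2023.

H. S. Booth, J. H. Maindonald, S. R. Wilson, and J. E. Gready. An efficient Z-score algorithm for assessing sequence alignments. *Journal of Computational Biology*, 11(4):616-625, 2004.

K. Bringmann and M. Künnemann. Quadratic conditional lower bounds for string problems and dynamic time warping. In *Symposium on Foundations of Computer Science (FOCS)*, 2015.

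B. Bukh and C. Cox. Periodic words, common subsequences and frogs. *Annals of Applied Probability*, 32(2), 2022.

H. P. Chan. Summation test for gap penalties and strong law of the local alignment score. *Annals of Applied Probability*, 15(2):1492-1505, 2005.

A. Dembo, S. Karlin, and O. Zeitouni. Limit distribution of maximal non-aligned two-sequence segmental score. *Annals of Probability*, 22:2022-2039, 1994.

R. F. Doolittle. Similar amino acid sequences: chance or common ancestry? *Science*, 214:149-159, 1981.

S. Kannan, Z. Sweedyk, and S. Mahaney. Counting and random generation of strings in regular languages. In *Symposium on Discrete Algorithms (SODA)*, 1995.

S. Mercier and J.-J. Daudin. Exact distribution for the local score of one i.i.d. random sequence. *Journal of Computational Biology*, 8(4), 2001.

E. Ricci, T. De Bie, and N. Cristianini. Magic moments for structured output prediction. *Journal of Machine Learning Research*, 9:2803-2846, 2008.

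D. Roth. On the hardness of approximate reasoning. *Artificial Intelligence*, 82:273-302, 1996.

F. Sala and L. Dolecek. Counting sequences obtained from the synchronization channel. In *International Symposium on Information Theory (ISIT)*, 2013.

D. Siegmund and B. Yakir. Approximate $p$-values for local sequence alignments. *Annals of Statistics*, 28(3):657-680, 2000.

H. Touzet and J.-S. Varré. Efficient and accurate P-value computation for position weight matrices. *Algorithms for Molecular Biology*, 2:15, 2007.

S. P. Vadhan. The complexity of counting in sparse, regular, and planar graphs. *SIAM Journal on Computing*, 31(2):398-427, 2001.

L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8(3):410-421, 1979.
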